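\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xh}{\hat{x}}
\newcommand{\Km}{K^{[\cdot]_m}}
\newcommand{\e}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Minimum Complexity Pursuit from Point Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
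Universal compressed sensing recovers a signal of unknown structure from a number of measurements set by its Kolmogorov complexity. Its guarantees assume dense random matrices, whereas a sampler only returns values of the signal. Are these values enough? We show that they are. Let a bounded bandlimited signal have complexity $K$ at a resolution of $m$ bits. Observe it at $d$ random times, at any fixed fraction of the Nyquist rate, with noise of size $2^{-m}$. Then minimum complexity pursuit (MCP) loses at most $K/d+o(m)$ of the $m$ bits, on average over time. This is the exponent known for Gaussian matrices. We also determine the loss for each individual signal, to first order in $m$, and prove that no algorithm does better. As a consequence, random sampling followed by MCP matches the rate of every evenly spread sampling scheme designed for the signal. The union bound used for Gaussian matrices fails for point samples, and we replace it by an argument based on a Kakeya-type estimate for curves.
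\end{abstract}

\section{Introduction}\label{sec:intro}

A bandlimited signal is determined by its samples at the Nyquist rate. Several sampling theorems show that additional structure lowers this rate.
\begin{itemize}
\item[i.] Multiband signals: if the spectrum occupies a known part of the band, the necessary rate is proportional to the measure of that part \cite{Landau}. Unknown supports are treated in \cite{FB,ME}.
\item[ii.] Sparse spectra: a sum of $k$ out of $n$ discrete frequencies is recovered from $O(k\log n)$ samples at random times \cite{CRT}.
\item[iii.] Finite rate of innovation: a stream of pulses of a suitable known shape can be sampled at essentially the rate at which its free parameters occur \cite{VMB}.
\end{itemize}
Each theorem has its own signal model and its own decoder.

Jalali and Maleki \cite{JM11} proposed that such results have a common cause, namely that the signal has a short description. Their decoder, minimum complexity pursuit (MCP), returns the signal of least Kolmogorov complexity that explains the data, and needs no model. However, they obtained this generality by replacing the samples with inner products against independent Gaussian vectors. So their theorem does not say whether a short description is also what permits \emph{sampling} below the Nyquist rate. Does Occam's razor work on the values of the signal? If so, how many values does a given signal need?

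The existing analysis cannot answer this. It rests on the fact that a wrong candidate matches one Gaussian measurement to $m$ bits with probability about $2^{-m}$, so that $d$ measurements eliminate about $2^{dm}$ candidates. Two signals, on the other hand, can be tangent. If their difference is $\sin^k(\pi t/k)$, which lies in the same band for every $k$, they agree to $m$ bits at a random time with probability about $2^{-m/k}$. A union bound then credits each sample with an arbitrarily small fraction of its bits.

In this paper we prove that tangencies cost nothing to first order. We then find the error of MCP for every individual bandlimited signal, and give a matching lower bound for all algorithms.

Sections \ref{sec:def} and \ref{sec:kolm} fix the notation and the measure of complexity. Section \ref{sec:contrib} states the results, Section \ref{sec:examp} applies them to standard signal classes, and Section \ref{sec:related} discusses earlier work. The proofs occupy Sections \ref{sec:proof1} and \ref{sec:proof2}.

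\section{Definitions}\label{sec:def}

Logarithms are to base two. We write $(r)_+=\max(r,0)$, $[r]_m=2^{-m}\lfloor 2^mr\rfloor$ and $t^j=(t_1,\ldots,t_j)$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\Bc$ be the set of real signals on $\R$ that are bounded by one and have spectrum in $[-\pi,\pi]$. The Nyquist rate is one sample per unit time. By Bernstein's inequality \cite{Boas}, $\|x^{(k)}\|_\infty\le\pi^k$ for all $x\in\Bc$ and $k\ge0$. The difference of two such signals lies in $2\Bc$.

We observe a signal on $[0,n]$ at resolution $m$, where $n\ge m$ are integers. Define
\[
\phi_f(t)\triangleq\log\max\{1,\,2^m|f(t)|\},\qquad
\Lambda(f)\triangleq\frac1n\int_0^n\phi_f(t)\,dt .
\]
When $f\in2\Bc$ is a reconstruction error, $\phi_f(t)\in[0,m+1]$ is the number of bits lost at time $t$, and $\Lambda(f)$ is the average loss. Equivalently, $2^{\Lambda(f)-m}$ is the geometric mean of $\max\{|f|,2^{-m}\}$. We will often use
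\begin{equation}\label{eq:phi}
\phi_{f+g}\le\max\{\phi_f,\phi_g\}+1,\qquad
|f(s)-g(t)|\le2^{-m}\ \Rightarrow\ |\phi_f(s)-\phi_g(t)|\le1 .
\end{equation}

Let $\delta=2^{-m-4}$. Sampling times are taken from the grid $\Tc=\delta\Z\cap[0,n)$, which has $M=n/\delta$ points. Rounding a real time to this grid changes a sample by less than $2^{-m-2}$. By \eqref{eq:phi}, for $f\in2\Bc$ the average of $\phi_f$ over $\Tc$ is within one of $\Lambda(f)$.

For an integer $L\ge1$, the \emph{$L$-blocks} are the nonempty sets $[iL,(i+1)L)\cap[0,n)$, $i\in\Z$. A block is \emph{complete} if its length is $L$. The function that equals $\sup_Q\phi_f$ on each $L$-block $Q$ is denoted by $\phi^L_f$.

\section{Kolmogorov complexity}\label{sec:kolm}

Let $K(u|w)$ be the prefix complexity of $u$ given $w$. The computer always knows $n$ and $m$, and we omit $w$ when it is empty. We use three standard facts \cite{LV}.
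\begin{itemize}
\item[(K1)] At most $2^k$ strings satisfy $K(u|w)\le k$, and they can be enumerated given $k$ and $w$.
\item[(K2)] $K(u,v|w)=K(u|w)+K(v|u,w)+O(\log K(u,v|w))$.
\item[(K3)] If $P(u|w)\ge0$ is lower semicomputable, then $K(u|w)\le-\log P(u|w)+O(1)$ for every $w$ such that $\sum_uP(u|w)\le1$.
\end{itemize}

To describe signals, let $\Dc$ be the set of finite sums $\sum_l\big(a_l\cos(\pi r_lt)+b_l\sin(\pi r_lt)\big)$ that have rational $a_l,b_l$, rational $r_l\in[0,1]$, and supremum norm less than one. We identify such a sum with its list of parameters. The set $\Dc\subset\Bc$ can be enumerated. It is also dense in $\Bc$ for uniform convergence on bounded intervals. Indeed, for $x\in\Bc$ and an integer $P>2$,
\[
\sum_{k\in\Z}x\big((1-2/P)(t+kP)\big)\,\frac{\sin^2\pi(t/P+k)}{\pi^2(t/P+k)^2}
\]
is a trigonometric polynomial in $\Bc$ with period $P$, and it tends to $x$ as $P\to\infty$.

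\begin{definition}
The complexity of $x\in\Bc$ at resolution $m$ is
\[
\Km(x)\triangleq\min\Big\{K(u):\ u\in\Dc,\ \sup_{[0,n]}|x-u|\le2^{-m}\Big\}.
\]
The conditional complexity $\Km(x|w)$ is defined in the same way.
\end{definition}

This is the continuous-time form of the definition in \cite{JMB}. The choice of $\Dc$ does not favor any model. If a $k$-bit program prints a rational step function within $2^{-m-2}$ of $x$ on $[0,n]$, then a search through $\Dc$ shows that $\Km(x)\le k+C$. In particular, Taylor expansions on unit intervals give $\Km(x)\le Cnm^2\le Cn^3$ for every $x\in\Bc$.

A signal may also have cheaper descriptions of lower accuracy. The next definition records this trade-off.

\begin{definition}
Fix $x_o\in\Bc$. For $r\ge0$ let
\[
\Phi(r)\triangleq\min_{u\in\Dc}\big\{K(u)+r\Lambda(x_o-u)\big\}.
\]
Let $u_r$ be any minimizer, and put $D(r)\triangleq\Lambda(x_o-u_r)$.
\end{definition}

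The minimum is attained, by (K1). For all $r,r'\ge0$,
\begin{equation}\label{eq:concave}
\Phi(r')\le\Phi(r)+(r'-r)D(r),\qquad \Phi(r)\le\Km(x_o).
\end{equation}
Thus $\Phi$ is concave and its slope $D$ is nonincreasing. In the language of \cite{VV}, $D(r)$ is the distortion at which the algorithmic rate-distortion curve of $x_o$ has a supporting line of slope $-r$. Neither $\Phi$ nor $D$ refers to sampling.

\section{Our contribution}\label{sec:contrib}

Let $x_o\in\Bc$, and let $t_1,\ldots,t_d$ be independent and uniform on $\Tc$. We observe
\begin{equation}\label{eq:model}
y_i=x_o(t_i)+e_i,\qquad \sum_{i=1}^de_i^2\le d\,2^{-2m}.
\end{equation}
The noise is otherwise arbitrary, and may depend on the signal and the times. MCP returns a solution $\xh_o$ of
\begin{equation}\label{eq:mcp}
\min_{u\in\Dc}\ K(u)\qquad{\rm s.t.}\quad\sum_{i=1}^d\big(u(t_i)-y_i\big)^2<9d\,2^{-2m}.
\end{equation}

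\begin{theorem}\label{thm:1}
For every $\gamma\in(0,1)$ there are $m_0$ and $c>0$ such that the following holds. Let $n\ge m\ge m_0$, $\gamma n\le d\le n/\gamma$ and $x_o\in\Bc$. With probability at least $1-{\rm e}^{-cn}$, for every noise vector allowed by \eqref{eq:model} and every solution of \eqref{eq:mcp},
\[
\Lambda(x_o-\xh_o)\le\frac{\Km(x_o)}{d}+\gamma m .
\]
\end{theorem}

Suppose that $\Km(x_o)\le\kappa nm$, so that the signal has at most $\kappa$ degrees of freedom per unit time, and let $\lambda=d/n$ be the sampling rate. Then the geometric mean of the error is at most
\[
2^{-m(1-\kappa/\lambda-\gamma)} .
\]
For small $\gamma$ this is a positive power of the noise level as soon as $\lambda>\kappa$. The exponent $1-\kappa/\lambda$ is the one that \cite[Theorem 2]{JMB} gives for the root mean square error under Gaussian measurements.

The change from mean square to geometric mean cannot be avoided. Take a signal that is incompressible on one percent of the window and negligible elsewhere, and let $\lambda=1/2$. Then $\kappa/\lambda$ is about $0.02$, but the samples contain only half of the bits of the burst. Under point sampling the lost bits can concentrate in time, and complexity controls their total.

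The second theorem gives the actual loss for each signal.

\begin{theorem}\label{thm:2}
For every $\gamma\in(0,1)$ there are $m_0$ and $c>0$ such that, under the assumptions of Theorem \ref{thm:1}, the following hold with probability at least $1-{\rm e}^{-cn}$.
\begin{itemize}
\item[(a)] For every noise vector allowed by \eqref{eq:model} and every solution of \eqref{eq:mcp},
\[
\Lambda(x_o-\xh_o)\le D(d-\gamma n)+\gamma m .
\]
\item[(b)] Let $y_i=[x_o(t_i)]_m$. Every $u\in\Dc$ with $K(u|t^d,y^d)\le cnm$ satisfies
\[
\Lambda(x_o-u)\ge D(d+\gamma n)-\gamma m .
\]
\end{itemize}
\end{theorem}

Part (b) covers the output of every decoding program of length up to about $cnm$, including programs written with knowledge of $x_o$. It also covers MCP, with ties broken by the order of enumeration, since its output can be computed from the data and the optimal value of \eqref{eq:mcp}. As $D$ is monotone and lies in $[0,m+1]$, the two bounds differ by at most $C\sqrt\gamma\,m$ for all but $C\sqrt\gamma\,n$ values of $d$. Hence, away from its jumps, $D(d)$ is to first order both the loss of MCP and the least possible loss. In particular, the number of random samples needed to recover $x_o$ down to the noise level is the point at which $D$ becomes negligible compared with $m$.

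Could well chosen times do better than random ones? They cannot lower this rate, provided that they are evenly spread and cheap to describe.

\begin{corollary}\label{cor:1}
Let $L=\lfloor\sqrt m\rfloor$. In the setting of Theorem \ref{thm:2}, suppose that some set $\Sc\subset\Tc$ has at most $\kappa L$ points in each $L$-block, and that
\[
K(\Sc)+\Km\big(x_o\,\big|\,\Sc,([x_o(s)]_m)_{s\in\Sc}\big)\le\gamma^2nm .
\]
If $d\ge(\kappa+2\gamma)n$ and $m_0$ is large enough in terms of $\gamma$, then $\Lambda(x_o-\xh_o)\le3\gamma m$ with probability at least $1-{\rm e}^{-cn}$.
\end{corollary}

The hypothesis says that some scheme of rate $\kappa$ recovers $x_o$. MCP does not know this scheme and does not see its samples. By Markov's inequality, the conclusion gives $|x_o-\xh_o|\le2^{-(1-\sqrt{3\gamma})m}$ outside a fraction $\sqrt{3\gamma}$ of the window.

\section{Applications}\label{sec:examp}

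In each example the model is fixed, $m$ is large, and $n$ is large compared with $m$. The sampling times and the decoder are the same throughout.

\subsection{Multiband signals with unknown support}

Let the spectrum of $x_o$ lie in a compact set $\Omega\subset(-\pi,\pi)$ of measure less than $2\pi\kappa$, where $\kappa<1$. Enlarge $\Omega$ slightly to a finite union of intervals. For a large integer $P$, each coset of $(2\pi/P)\Z$ meets this union in at most $p<\kappa P$ points. Inverting the resulting Vandermonde systems, as in \cite{FB}, and patching the solutions by a smooth partition of unity gives
\[
x_o(t)=\sum_{k\in\Z}\sum_{l=0}^{p-1}x_o(kP+l)\,\psi_l(t-kP)
\]
with Schwartz functions $\psi_l$. Let $\Sc$ consist of the times $kP+l$ in $[0,n)$. Given the quantized samples on $\Sc$, a description of $x_o$ needs $O(1)$ further bits per sample. It also needs the truncated kernels and the samples just outside the window, whose cost does not grow with $n$. So Corollary \ref{cor:1} applies. At every rate above the Landau rate, MCP loses a vanishing fraction of the bits. The doubled rate in \cite{ME} is not needed, because our guarantee is for each signal and not for all signals at once.

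\subsection{Finite rate of innovation with an unknown pulse}

Let $x_o(t)=\sum_{k=1}^Nc_k\psi(t-\tau_k)$ belong to $\Bc$, where $\psi$ is a bandlimited Schwartz function, $|c_k|\le1$, and $\tau_k\in[0,n]$. Assume that each unit interval contains a bounded number of delays. The rate of innovation is $\kappa=2N/n$. Each amplitude and the fractional part of each delay take $m+O(1)$ bits, the integer parts take $O(n)$ bits in total, and the cost of $\psi$ does not grow with $n$. Hence $\Km(x_o)\le\kappa nm+O(n)$. Theorem \ref{thm:1} gives a geometric mean error of at most $2^{-m(1-\kappa/\lambda-2\gamma)}$. The decoder does not know $\psi$, and the delays need not be separated.

\subsection{Nonlinearly distorted signals}

Let $x_o=q(v)\in\Bc$, where $v$ is bounded by one with spectrum in $[-\pi/k,\pi/k]$, and $q$ is an unknown polynomial of degree $k$. The spectrum of $x_o$ generally fills the band. However, $x_o$ is described by $q$ and slightly oversampled values of $v$, so $\Km(x_o)\le(1/k+\gamma)nm$. Theorem \ref{thm:1} is therefore informative at every rate above $1/k$, whether or not $q$ is invertible.

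\section{Related work}\label{sec:related}

MCP was introduced in \cite{JM11}, following \cite{Donoho,DKM}, and its analysis was sharpened and extended to noise and subgaussian matrices in \cite{JMB}. Later papers replace Kolmogorov complexity by a compression code \cite{JM16} or by empirical entropy \cite{ZBD,JP}. Converses for random sources appear in \cite{WV,GS}. These works use matrices with independent entries, or allow arbitrary linear measurements. We know of no earlier guarantee for MCP under point sampling.

In sampling theory, the closest result we know is that of Avron et al.\ \cite{Avron}. They show that one distribution of sampling times is optimal up to logarithmic factors for every constraint on the power spectrum. Their decoder is efficient and controls the mean square error, but it is linear and must be given the constraint. Sampling at information-theoretic rates is studied in \cite{JaMo} for random spectra with independent entries, and in \cite{LF} for multiband signals under general linear measurements. Sontag \cite{Sontag} proves that $2r+1$ generic noiseless evaluations identify a member of a known analytic family with $r$ parameters. Our theorems assume no family, allow noise, and have the exact leading constant.

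The proofs borrow several ideas. The one deep input is Zahl's Kakeya-type estimate for curves \cite{Zahl}, quoted as Lemma \ref{lem:zahl}. The link between such estimates and restricted families of projections is due to K\"aenm\"aki, Orponen and Venieri \cite{KOV}; see also \cite{GGW}. Those results concern a fixed dimension, while ours grows with $n$. Kolmogorov complexity was applied to projection theorems by Lutz and Stull \cite{LS}. Lemma \ref{lem:cover} is the on-line covering argument of Vereshchagin and Vit\'anyi \cite{VV}. We use it to show that the simplest explanation of the data is a typical one, a principle found in \cite{Donoho,VV}. The telescoping bound on prediction loss goes back to Solomonoff \cite{Solomonoff}, and Lemma \ref{lem:zeros} is an elementary estimate of Cartan type \cite{Boas}.

\section{Proof of Theorem \ref{thm:1}}\label{sec:proof1}

The plan is as follows. A signal of complexity $K$ can be predicted from earlier samples at a cost of about $K/d$ bits per sample. Zahl's estimate shows that, on a short interval, predictable signals form few clusters. Bandlimitedness joins the clusters into a list of signals that is short enough for a lossy union bound. Finally, minimality makes the output of MCP nearly independent of the sampling times, so that this reasoning applies to it as well as to the true signal.

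From now on, $\gamma$ and $\e<1/2$ are fixed positive constants, and $m$ is large in terms of them. Constants in $O(\cdot)$ may depend on $\gamma$ and $\e$, and $o(\cdot)$ refers to $m\to\infty$, uniformly in $n\ge m$ and in the signals. \emph{With high probability} means with probability at least $1-{\rm e}^{-cn}$, where $c>0$ depends only on $\gamma$ and $\e$.

For $u\in\Dc$ and rational $s$, let $Y(u,s)$ be an integer, computed by a fixed algorithm, with $|\delta Y(u,s)-u(s)|\le\delta$. Write $Y(u,t^j)=(Y(u,t_i))_{i\le j}$. Since $|Y(u,s)-Y(v,s)|\le16\cdot2^{\phi_{u-v}(s)}+2$, standard prefix codes specify this difference with
\begin{equation}\label{eq:diff}
2\phi_{u-v}(s)+C\quad\text{bits, or with}\quad\phi_{u-v}(s)+C\log m\quad\text{bits.}
\end{equation}

\subsection{Analytic lemmas}

The first lemma says that, away from a small set, one value of $\phi_f$ controls a whole block.

\begin{lemma}\label{lem:zeros}
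For every $f\in2\Bc$ there is a set $\Zc_f\subset\R$ of at most $Cn$ points, with at most $Cm$ in any unit interval, that has the following property. Let $1\le L\le m$ and $b\ge0$. For each $Q$ in some collection of $L$-blocks, let $s_Q\in Q$ be at distance at least $2^{-b}$ from $\Zc_f$. Then
\[
\sum_Q\Big(\sup_Q\phi_f-\phi_f(s_Q)\Big)\le Cn(b+\log m).
\]
\end{lemma}

\begin{proof}
For integers $0\le k<n/m$, let $p_k$ be the Taylor polynomial of $f$ at $km$ of order $40m-1$. On $W_k=[km,(k+2)m]$,
\[
|f-p_k|\le\frac{2(2\pi m)^{40m}}{(40m)!}\le2\Big(\frac{2\pi{\rm e}}{40}\Big)^{40m}\le2^{-m}.
\]
If $p_k=0$, then $\phi_f=0$ on $W_k$ and we ignore this $k$. The other polynomials have at most $80n$ complex roots in total. Put ${\rm Re}\,\zeta$ in $\Zc_f$ whenever $\zeta$ is a root of $p_k$ and ${\rm Re}\,\zeta$ is within distance one of $W_k$. Both bounds on the size of $\Zc_f$ follow.

Assign $Q$ to $k=\lfloor(\min Q)/m\rfloor$, so that $Q\subset W_k$. Every root of $p_k$ satisfies $|s_Q-{\rm Re}\,\zeta|\ge2^{-b}$. Factoring $p_k$ and using \eqref{eq:phi} gives
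\[
\sup_Q\phi_f-\phi_f(s_Q)\le2+\sum_{\zeta}\log\Big(1+\frac{L}{|s_Q-{\rm Re}\,\zeta|}\Big),
\]
where the roots of $p_k$ are counted with multiplicity. Fix a root and sum over the at most $m$ blocks assigned to $k$. The block containing ${\rm Re}\,\zeta$ and its two neighbors contribute at most $3\log(1+L2^b)$. The others contribute at most $2\sum_{i=1}^m\log(1+1/i)=2\log(m+1)$. Summing over the roots completes the proof.
\end{proof}

The next statement is \cite[Theorem 1.11]{Zahl}, specialized to polynomials as in Example 1.10 there.

\begin{lemma}[Zahl]\label{lem:zahl}
Fix $k\ge1$ and $\eta>0$, and let $\delta$ be sufficiently small. Let $F$ be a set of polynomials of degree at most $k$ with coefficients in $[-1,1]$. Suppose that every ball of radius $r\ge\delta$ in $C^k([0,1])$ contains at most $r/\delta$ members of $F$. Let $\chi_p$ be the indicator of the $\delta$-neighborhood of the graph of $p$ over $[0,1]$. Then
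\[
\Big\|\sum_{p\in F}\chi_p\Big\|_{L^{(k+1)/k}(\R^2)}\le\delta^{-\eta}\,(\delta|F|)^{k/(k+1)} .
\]
\end{lemma}

\begin{lemma}\label{lem:local}
For all $\e,\beta\in(0,1/2)$ there is $\eta>0$ such that the following holds for large $m$. Let $I\subset[0,n)$ be a dyadic interval of length $2^{-\lceil\beta m\rceil}$, and let $a\ge0$. For each $s\in I\cap\Tc$, let $\Yc_s$ be a set of at most $2^a$ integers. Consider the signals $u\in\Dc$ such that $Y(u,s)\in\Yc_s$ for at least a fraction $2^{-\eta m}$ of the points $s\in I\cap\Tc$. They can be split into at most $2^{a+\e m}$ classes so that $\sup_I\phi_{u-v}\le a+\e m$ whenever $u$ and $v$ are in the same class.
\end{lemma}

\begin{proof}
Let $k=\lceil2/\beta\rceil$ and $\eta=\e/(8k+8)$. Rescale $I$ to $[0,1)$, and let $p_u$ be the Taylor polynomial of order $k$ at $0$ of the rescaled $u$. For large $m$, its coefficients lie in $[-1,1]$ and its error is at most $(\pi|I|)^{k+1}\le\delta$.

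For $\tau\in[0,1)$, let $s(\tau)$ be the corresponding time in $I$, rounded down to $\Tc$. Then $|p_u(\tau)-\delta Y(u,s(\tau))|\le(2+\pi)\delta<6\delta$. The set
\[
E=\big\{(\tau,y):\ {\rm dist}(y,\delta\Yc_{s(\tau)})\le7\delta\big\}
\]
has area at most $14\delta2^a$. Each signal under consideration satisfies $\int_E\chi_{p_u}\ge\delta2^{-\eta m}$.

Let $J=\lceil2^{a+\e m/2}\rceil$. Suppose that $J$ of the polynomials $p_u$ are pairwise more than $2J\delta$ apart in the supremum norm. A ball of radius $r\in[\delta,J\delta]$ contains at most one of them, and a larger ball contains at most $J\le r/\delta$. So Lemma \ref{lem:zahl} and H\"older's inequality give
\[
J\delta2^{-\eta m}\le(14\delta2^a)^{1/(k+1)}\,\delta^{-\eta}(J\delta)^{k/(k+1)} .
\]
This means $J\le14\cdot2^{a+\e(2m+4)/8}$, which is false for large $m$.

Hence a maximal family with this separation has fewer than $J$ members. Assign each $u$ to a member within $2J\delta$ of $p_u$. Two signals assigned to the same member differ on $I$ by at most $(4J+2)\delta\le J2^{-m}$, and $J\le2^{a+\e m}$.
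\end{proof}

\subsection{From prediction to reconstruction}

For the rest of this section, fix $x\in\Dc$ with $K(x)\le Cn^3$, a string $w$, and $d\le n/\e$. The string $w$ is side information that will be needed in Section \ref{sec:proof2}. All estimates are uniform in $x$ and $w$. For $0\le j\le d$, put $Y^j=Y(x,t^j)$ and
\[
P_j=\sum_{u\in\Dc:\ Y(u,t^j)=Y^j}2^{-K(u|w)},\qquad z_j=\big(w,\,t^j,\,Y^j,\,\lfloor-\log P_j\rfloor\big).
\]
Note that $0\le-\log P_j\le Cn^3$. Define the cost of predicting a sample, and its mean, by
\[
h_j(u,s)=K\big(Y(u,s)\,\big|\,s,z_j\big)\in[0,m+C],\qquad \ell_j=\frac1M\sum_{s\in\Tc}h_j(x,s).
\]
Call $u\in\Dc$ \emph{consistent} if $\sum_{i\le d}\phi_{x-u}(t_i)\le5d$. Call it \emph{admissible} if it is consistent and
\[
K(t^d|u,w)\ge d\log M-n\sqrt m .
\]
By (K1), with high probability
\begin{equation}\label{eq:random}
K(t^j|x,w)\ge j\log M-n\qquad\text{for all }j\le d,
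\end{equation}
and then $x$ itself is admissible.

\begin{proposition}\label{prop:main}
With high probability, $\Lambda(x-u)\le\ell_j+C\e m$ for every admissible $u$ and every $0\le j\le d-3\e n$.
\end{proposition}

\begin{proof}
By a union bound it suffices to treat one $j$. Condition on $t^j$ and write $h=h_j$. Let $N=\lceil\e n\rceil$. Let $\Ac$ be the next $N$ sampling times, and let $\Vc$ be the $N$ times after those. Choose an integer $L_1$ with ${\rm e}^{-\e L_1}\le\e$, and put $\beta_1=\e/L_1$. Choose a multiple $L_2$ of $L_1$ with $L_2\ge20/\beta_1^2$, and put $\beta_2=\e/L_2$. Let $\eta$ be given by Lemma \ref{lem:local} for $(\e,\beta_2)$. Let $I(s)$ be the dyadic interval of length $2^{-\lceil\beta_2m\rceil}$ that contains $s$.

\smallskip
\emph{Step 1: a target for the error.} In each complete $L_2$-block $Q$ that meets $\Ac$, call the time of $\Ac$ with the lowest index the \emph{anchor} $s_Q$. In each complete $L_1$-block $R$ that meets $\Vc$, call the time of $\Vc$ with the lowest index the \emph{checkpoint} $r_R$. A complete block of either kind is missed with probability at most ${\rm e}^{-\e L_1}\le\e$. By the bounded differences inequality, with high probability the $L_2$-blocks without an anchor have total length at most $3\e n$, and so do the $L_1$-blocks without a checkpoint.

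Let $a(t)=h(x,s_Q)$ on each block $Q$ that has an anchor, and $a(t)=m+1$ elsewhere. Given the block in which each time of $\Ac$ falls, the anchors are independent and uniform on the grid points of their blocks. So Hoeffding's inequality gives, with high probability,
\begin{equation}\label{eq:target}
\int_0^na\le n\ell_j+C\e nm .
\end{equation}
Write $f\preceq a$ as shorthand for a bound $\int_0^n(\phi_f^{L_1}-a)_+\le C\e nm$. By \eqref{eq:phi}, such bounds for $f$ and $g$ imply one for $f\pm g$. It is enough to prove that $x-u\preceq a$ for all admissible $u$.

\smallskip
\emph{Step 2: good predictions are not accidental.} Call an anchor $s$ \emph{isolated} for $u$ if the set
\begin{equation}\label{eq:level}
\{s'\in I(s)\cap\Tc:\ h(u,s')\le h(u,s)\}
\end{equation}
makes up less than a fraction $2^{-\eta m}$ of $I(s)\cap\Tc$. Suppose that $u$ is admissible and has $\nu$ isolated anchors. We describe $t^d$ given $u$ and $w$.

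First give the integer parameters, mark the indices of the isolated anchors with $d$ bits, and write every other time with $\lceil\log M\rceil$ bits. This includes $t^j$. By consistency and \eqref{eq:diff}, a further $O(n)$ bits specify $z_j$. For each isolated anchor $s$, give $I(s)$ and the number $h(u,s)$. The set \eqref{eq:level} can now be enumerated, and we give the position of $s$ in the enumeration. The cost of this anchor is at most
\[
\log\frac{n}{|I(s)|}+\log\frac{|I(s)|}{\delta}-\eta m+C\log m=\log M-\eta m+C\log m .
\]
Hence $K(t^d|u,w)\le d\log M-\nu\eta m+O(n\log m)$. Admissibility forces $\nu=O(n/\sqrt m)$. So the blocks whose anchors are isolated for $u$ have total length at most $\e n$.

\smallskip
\emph{Step 3: a short list.} For each anchor $s_Q$ and each integer $0\le k\le m+C$, apply Lemma \ref{lem:local} to $I(s_Q)$ and the sets $\Yc_s=\{y:K(y|s,z_j)\le k\}$, which have at most $2^k$ elements. If $s_Q$ is not isolated for $u$, then $u$ lies in one of the classes obtained for $k=h(u,s_Q)$. In that case label $u$ at $s_Q$ by this $k$ and this class. Otherwise label it ``isolated''. There are at most $2^{2m}$ labels at each anchor. Form a list $\Lc$ by taking the first element of $\Dc$ with each sequence of labels that occurs. Then
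\[
|\Lc|\le2^{2nm/L_2},
\]
and $\Lc$ is determined by $t^{j+N}$.

Let $u$ be admissible, and let $v\in\Lc$ have the same labels. We claim that
\begin{equation}\label{eq:list}
u-v\preceq a .
\end{equation}
If $s_Q$ is not isolated for $u$, then $\phi_{u-v}\le h(u,s_Q)+\e m$ on $I(s_Q)\subset Q$. Since $\Zc_{u-v}$ has at most $Cm$ points per unit interval, $I(s_Q)$ contains a point at distance at least $2^{-2\beta_2m}$ from it. Lemma \ref{lem:zeros}, applied at these points, gives
\[
L_2\sum_Q\Big(\sup_Q\phi_{u-v}-h(u,s_Q)-\e m\Big)_+\le CL_2\,n\beta_2m=C\e nm ,
\]
where the sum is over the anchors that are not isolated. By \eqref{eq:diff}, $h(u,s)\le h(x,s)+2\phi_{x-u}(s)+C$. So, by consistency, replacing $h(u,s_Q)$ by $a(s_Q)$ increases the left side by at most $O(n)$. Blocks with isolated anchors contribute at most $\e n(m+1)$ to $\int(\phi^{L_2}_{u-v}-a)_+$, and blocks without anchors contribute nothing. Since $\phi^{L_1}_{u-v}\le\phi^{L_2}_{u-v}$, this proves \eqref{eq:list}.

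\smallskip
\emph{Step 4: a union bound over the list.} Condition on $t^{j+N}$, and let $g$ be the difference of two members of $\Lc$. The points within $2^{-\beta_1m}$ of $\Zc_g$ make up at most a fraction $C2^{-\beta_1m}$ of $\Tc$. The probability that at least $\beta_1n$ times of $\Vc$ fall among them is at most
\[
2^N\big(C2^{-\beta_1m}\big)^{\beta_1n}\le2^{-\beta_1^2nm/2}.
\]
There are at most $2^{4nm/L_2}\le2^{\beta_1^2nm/5}$ choices of $g$. So with high probability this happens for none of them.

Assume all the events above, as well as \eqref{eq:random}. Let $u$ be admissible. Let $v,v'\in\Lc$ have the labels of $x$ and $u$, respectively, and put
\[
g=v-v'=(v-x)+(x-u)+(u-v').
\]
By \eqref{eq:phi},
\[
(\phi_g-a)_+\le(\phi^{L_1}_{x-v}-a)_++(\phi^{L_1}_{u-v'}-a)_++\phi_{x-u}+2 .
\]
Sum this over the checkpoints. Since $a$ is constant on $L_1$-blocks, \eqref{eq:list} and consistency give
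\[
L_1\sum_R\big(\phi_g(r_R)-a(r_R)\big)_+\le C\e nm .
\]
For the checkpoints at distance at least $2^{-\beta_1m}$ from $\Zc_g$, Lemma \ref{lem:zeros} lets us replace $\phi_g(r_R)$ by $\sup_R\phi_g$ at a total cost of $CL_1n\beta_1m=C\e nm$. The remaining $L_1$-blocks have total length at most $L_1\beta_1n+3\e n=4\e n$. Hence $g\preceq a$. By \eqref{eq:list} again,
\[
x-u=(x-v)+g+(v'-u)\preceq a ,
\]
and \eqref{eq:target} completes the proof.
\end{proof}

\subsection{The simplest solution is admissible}

The following lemma is an instance of the covering argument of \cite{VV}. We include its short proof.

\begin{lemma}\label{lem:cover}
Let $j\le d$ and $k\le Cn^3$. Suppose that at least $2^i$ elements $u\in\Dc$ satisfy $K(u|w)\le k$ and $Y(u,t^j)=Y^j$. Then one of them satisfies $K(u|w)\le k-i+O(\log n)$.
\end{lemma}

\begin{proof}
Let $\Uc$ be the set of all pairs formed by a point of $\Tc^j$ and $j$ integers of absolute value at most $1/\delta+1$. Put $B=\lceil\ln(4|\Uc|)\rceil=O(n^2)$. Consider the following finite game. An opponent reveals up to $2^k$ subsets of $\Uc$, one at a time, and we must keep or discard each at once. We win if we keep at most $4B2^{k-i}$ sets, and every point lies in a kept set by the time it has been covered $2^i$ times.

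Suppose that we keep each set independently with probability $\min\{1,B2^{-i}\}$. Against any fixed strategy of the opponent, the first requirement fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $|\Uc|{\rm e}^{-B}\le1/4$. So the opponent has no winning strategy. Therefore we have one, and it can be found by exhaustive search from $i$, $j$ and $k$.

Play it against the graphs of the maps $Y(u,\cdot)$ on $\Tc^j$, as the elements $u\in\Dc$ with $K(u|w)\le k$ are enumerated. Some kept graph contains $(t^j,Y^j)$. The corresponding $u$ is specified, given $w$, by $i,j,k$ and its position among the kept sets.
\end{proof}

Put $H_j=K(Y^j|t^j,w)$. Let $u^*$ minimize $K(u|w)$ subject to $Y(u,t^d)=Y^d$, with ties broken by the order of enumeration. It can be computed from the minimum value and $(Y^d,t^d,w)$, so
\begin{equation}\label{eq:ustar}
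K(u^*|Y^d,t^d,w)=O(\log n).
\end{equation}

\begin{proposition}\label{prop:slope}
With high probability, every consistent $u$ with $K(u|w)\le K(u^*|w)$ satisfies
\begin{equation}\label{eq:slope}
\Lambda(x-u)\le\frac{H_{j_2}-H_{j_1}}{j_2-j_1}+C\e m
\end{equation}
for all $0\le j_1<j_2\le d-3\e n$ with $j_2-j_1\ge\e n$. If $d\ge\gamma n$ and $\e\le\gamma/8$, it also satisfies
\begin{equation}\label{eq:basic}
\Lambda(x-u)\le H_d/d+C\e m/\gamma .
\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{eq:random}, and let $k=K(x|w)$. By (K2), $K(x|t^j,w)\ge k-O(n)$. Let $N_j$ be the number of $u\in\Dc$ with $K(u|w)\le k$ and $Y(u,t^j)=Y^j$. Describing $x$ by $Y^j$ and its position among these elements gives $K(x|t^j,w)\le H_j+\log N_j+O(\log n)$. So $\log N_j\ge k-H_j-O(n)$. By (K3) and Lemma \ref{lem:cover},
\begin{equation}\label{eq:three}
H_j-C\le-\log P_j\le\min\{K(u|w):Y(u,t^j)=Y^j\}\le H_j+O(n).
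\end{equation}

Let $u$ be as in the statement. By consistency and \eqref{eq:diff}, $H_d\le K(u|t^d,w)+O(n)$. Together with \eqref{eq:three}, this gives $K(u|w)\le K(u|t^d,w)+O(n)$. By (K2) and \eqref{eq:random},
\[
K(t^d|u,w)\ge K(t^d|w)-O(n)\ge d\log M-O(n).
\]
Hence $u$ is admissible, and Proposition \ref{prop:main} applies to it.

It remains to bound $\ell_j$. Given $s$ and $z_j$, the function
\[
y\mapsto2^{\lfloor-\log P_j\rfloor}\sum_{v\in\Dc:\ Y(v,t^j)=Y^j,\ Y(v,s)=y}2^{-K(v|w)}
\]
is lower semicomputable and has sum at most one. By (K3),
\[
h_j(x,t_{j+1})\le\log(P_j/P_{j+1})+C .
\]
The left side lies in $[0,m+C]$, and its mean given $t^j$ is $\ell_j$. By Azuma's inequality and \eqref{eq:three}, with high probability
\[
\sum_{j=j_1}^{j_2-1}\ell_j\le H_{j_2}-H_{j_1}+\e^2nm\qquad\text{for all }j_1<j_2\le d .
\]
Taking the smallest term of the sum proves \eqref{eq:slope}.

For \eqref{eq:basic}, take $j_1=0$ and $j_2=\lfloor d-3\e n\rfloor$. Since $P_j$ is nonincreasing, \eqref{eq:three} gives $H_{j_2}\le H_d+O(n)$. Now use $H_d\le d(m+C)$ and $d/j_2\le1+C\e/\gamma$.
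\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $x\in\Dc$ attain $\Km(x_o)$, and let $w$ be empty. At each sampling time, $|u^*-x_o|\le2\delta+2^{-m}$. So $u^*$ is feasible in \eqref{eq:mcp} for every allowed noise vector, and $K(\xh_o)\le K(u^*)$. The triangle inequality gives $\sum_i(x-\xh_o)(t_i)^2\le25d\,2^{-2m}$. Since $\phi_f\le2^m|f|$, the Cauchy--Schwarz inequality shows that $\xh_o$ is consistent. Thus Proposition \ref{prop:slope} applies to $u=\xh_o$. Finally, $H_d\le K(x)+C$ and $\Lambda(x_o-\xh_o)\le\Lambda(x-\xh_o)+1$. The theorem follows from \eqref{eq:basic}, with $\e$ a small multiple of $\gamma^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:proof2}

Let $x\in\Dc$ attain $\Km(x_o)$ as before, and let $L=\lfloor\sqrt m\rfloor$. The main step is to show that $d$ random samples contain $\Phi(d)$ bits. We need two consequences of Lemma \ref{lem:zeros}.

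\begin{lemma}\label{lem:flat}
Let $f\in2\Bc$.
\begin{itemize}
\item[(i)] $\int_0^n\phi_f^L\le n\Lambda(f)+o(nm)$.
\item[(ii)] If $a\ge0$ is constant on $L$-blocks and $\phi_f\le a+1$ on $L^{-1}\Z\cap[0,n)$, then $n\Lambda(f)\le\int_0^na+o(nm)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The points within $m^{-2}$ of $\Zc_f$ make up at most a fraction $C/m$ of each block $Q$. So there is a point $s_Q\in Q$ outside this set at which $\phi_f$ exceeds its average over $Q$ by at most $C$. Lemma \ref{lem:zeros} gives $\int(\phi^L_f-\phi_f)\le CLn\log m=o(nm)$.

(ii) A complete block contains $L^2$ points of $L^{-1}\Z$. In at most $Cn/L^2$ blocks are all of these points closer than $1/(2L)$ to $\Zc_f$. Those blocks and the incomplete one contribute at most $(Cn/L+L)(m+1)=o(nm)$ to $\int\phi_f$. In every other block, choose a point of $L^{-1}\Z$ at distance at least $1/(2L)$ from $\Zc_f$, and apply Lemma \ref{lem:zeros}.
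\end{proof}

\begin{proposition}\label{prop:info}
For all $\gamma,\e>0$ and $\gamma n\le d\le n/\gamma$, with high probability
\[
\big|K(Y^d|t^d)-\Phi(d)\big|\le\e nm .
\]
\end{proposition}

\begin{proof}
Write $t=t^d$ and $Y=Y^d$. Let $u=u_d$ attain $\Phi(d)$. By \eqref{eq:diff},
\[
K(Y|t)\le K(u)+\sum_{i\le d}\phi_{x-u}(t_i)+O(n\log m).
\]
Since $u$ does not depend on $t$, Hoeffding's inequality gives the upper bound.

For the lower bound we look for a coarse version of $x$ that the samples determine. A \emph{profile} is a function $a:[0,n)\to\{0,\ldots,m+1\}$ that is constant on $L$-blocks. There are at most $(m+2)^{n/L+1}=2^{o(n)}$ profiles. Let the string $w_a$ consist of $a$ and the $nL$ integers
\[
\big\lfloor2^{-a(s)-4}\,Y(x,s)\big\rfloor,\qquad s\in L^{-1}\Z\cap[0,n).
\]
These strings do not depend on $t$. Put $H(a)=K(Y|t,w_a)$, and let $u^*_a$ be the element $u^*$ for $w=w_a$. With high probability, all profiles satisfy
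\begin{align}
K(Y,w_a|t)&=K(w_a)+H(a)+O(n),\label{eq:chain}\\
d\Lambda(x-u_a^*)&\le H(a)+\e nm .\label{eq:rel}
\end{align}
Indeed, \eqref{eq:chain} follows from (K2) whenever $K(t|w_a)\ge d\log M-n$, and \eqref{eq:rel} is \eqref{eq:basic} with a smaller value of $\e$. Each fails with exponentially small probability, so we may take a union bound over the profiles.

Choose $a$ to minimize
\[
F(a)=K(Y,w_a|t)+\e H(a).
\]
For the constant profile $m+1$, the string has complexity $O(nL)$. Therefore
\begin{equation}\label{eq:F}
K(Y,w_a|t)\le F(a)\le(1+\e)K(Y|t)+O(nL).
\end{equation}
Define a second profile by $a'=\lceil\phi^L_{x-u_a^*}\rceil$. Given $u_a^*$ and $a'$, each integer in $w_{a'}$ is known up to an additive constant. So $K(w_{a'}|u_a^*)=O(nL)$, and by \eqref{eq:ustar},
\begin{equation}\label{eq:free}
K(Y,w_{a'}|t)\le K(Y,w_a|t)+O(nL).
\end{equation}
Since $F(a)\le F(a')$, it follows that
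\begin{equation}\label{eq:H}
H(a)\le H(a')+O(nL).
\end{equation}

Let $v$ be the first element of $\Dc$ that produces the string $w_{a'}$ when used in place of $x$. Then $K(v)\le K(w_{a'})+C$, and $\phi_{x-v}\le a'+1$ on $L^{-1}\Z\cap[0,n)$. The two parts of Lemma \ref{lem:flat} give $\Lambda(x-v)\le\Lambda(x-u_a^*)+o(m)$. Consequently,
\begin{align*}
\Phi(d)&\le K(w_{a'})+d\Lambda(x-u_a^*)+o(nm)\\
&\le K(w_{a'})+H(a')+\e nm+o(nm)&&\text{by \eqref{eq:rel} and \eqref{eq:H}}\\
&\le K(Y,w_a|t)+\e nm+o(nm)&&\text{by \eqref{eq:chain} and \eqref{eq:free}}\\
&\le(1+\e)K(Y|t)+\e nm+o(nm)&&\text{by \eqref{eq:F}.}
\end{align*}
As $K(Y|t)\le d(m+C)$ and $\e$ is arbitrary, this proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $w$ be empty, and let $\e$ be a small multiple of $\gamma^2$. We apply Proposition \ref{prop:info} with $\gamma/2$ in place of $\gamma$.

(a) The proof of Theorem \ref{thm:1} showed that \eqref{eq:slope} applies to $\xh_o$. Take $j_1=\lceil d-\gamma n/2\rceil$ and $j_2=\lfloor d-\gamma n/4\rfloor$. By Proposition \ref{prop:info} and \eqref{eq:concave},
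\[
\Lambda(x-\xh_o)\le\frac{\Phi(j_2)-\Phi(j_1)+2\e nm}{j_2-j_1}+C\e m\le D(j_1)+C\e m/\gamma .
\]
Since $D(j_1)\le D(d-\gamma n)$, part (a) follows.

(b) Among the finitely many $u\in\Dc$ with $K(u|t^d,y^d)\le\e nm$, choose one that minimizes $\Lambda(x_o-u)$. It is a function of $t^d$. Let $d'=\lfloor d+\gamma n/2\rfloor$, and draw further independent times $t_{d+1},\ldots,t_{d'}$. Given $t^{d'}$, describe $Y^d$, then $y^d$ with $O(n)$ more bits, then $u$, and finally the new samples relative to $u$. By \eqref{eq:diff} and Hoeffding's inequality, with high probability
\[
K(Y^{d'}|t^{d'})\le K(Y^d|t^d)+(d'-d)\Lambda(x_o-u)+2\e nm .
\]
On the other hand, Proposition \ref{prop:info} and \eqref{eq:concave} give
\[
K(Y^{d'}|t^{d'})-K(Y^d|t^d)\ge(d'-d)D(d')-2\e nm .
\]
Hence $\Lambda(x_o-u)\ge D(d+\gamma n)-C\e m/\gamma$. Taking $c\le\e$ proves part (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
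Let $r=d-\gamma n$ and $u=u_r$. Given $u$ and $\Sc$, the quantized sample at $s\in\Sc$ costs $\phi_{x_o-u}(s)+C\log m$ bits, as in \eqref{eq:diff}. By the assumption on $\Sc$ and Lemma \ref{lem:flat}(i), these costs add up to at most $\kappa nD(r)+o(nm)$. Using \eqref{eq:concave} and the hypothesis,
\[
K(u)+rD(r)\le\Km(x_o)\le K(u)+\kappa nD(r)+\gamma^2nm+o(nm).
\]
Since $r-\kappa n\ge\gamma n$, we obtain $D(r)\le\gamma m+o(m)$. Now apply Theorem \ref{thm:2}(a).
\end{proof}

\section{Conclusion}

For bandlimited signals, Occam's razor does not need a dense random matrix. From noisy values at random times, MCP loses at most $K/d$ bits on average, to first order. Its actual loss is the slope of a rate-distortion trade-off of the individual signal, and no algorithm improves on it. One decoder therefore reaches the Landau rate, the rate of innovation, and the rate of every evenly spread sampling scheme with a short description.

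The results have three limitations. They are first-order statements at high resolution, and we have no useful estimate of $m_0$. They are proved for signals of one variable. Finally, as in \cite{JM11}, the decoder is not computable. Our proof uses the universality of $K$, in particular in Lemma \ref{lem:cover}, and it remains open which practical compressors can take its place.

\end{document}
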